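\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\define}{\stackrel{\Delta}{=}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\HRule}{\rule{\linewidth}{0.5mm}}

\title{Local Balance and a Three-Halves Law for the Step-Sizes of Linear Time-Invariant Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
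Exact diffusion admits network-independent step-sizes when its combination policy is locally balanced, and it can diverge otherwise. We ask whether another algorithm can do better. We consider all linear time-invariant strategies that use one gradient per iteration and finitely many states and exchanges, and in which only the step-size is tuned to the network. The step-size must work for all convex costs with a given smoothness constant and a strongly convex aggregate. The answer involves an imbalance index $\chi\ge0$ that vanishes exactly for locally balanced policies. First, a detuned form of gradient tracking converges linearly on every strongly connected left-stochastic policy with a self-loop, using Perron-scaled step-sizes of order $1/(1+\chi)$. Second, on every normal vertex-transitive policy, no strategy that works on all networks can exceed this step-size by more than a constant depending on the strategy. On families of such policies, a network-independent step-size therefore exists for such a strategy if and only if the eigenvalues lie in a cusp $|\im\lambda|\le C(1-\re\lambda)^{3/2}$. Third, with no symmetry assumption, some strategy works with one step-size on all finite covers of a policy if and only if that policy is locally balanced.
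\end{abstract}

\section{Introduction and Motivation}

Consider $N\ge2$ agents that exchange vectors over a fixed, possibly directed, network in order to find
\begin{equation}\label{prob}
w^\star=\arg\min_{w\in\RR^M}\ \sum_{k=1}^N q_kJ_k(w),\qquad q_k>0 .
\end{equation}
The costs $J_k$ are smooth and convex, and their weighted sum is strongly convex. Agent $k$ gives weight $a_{\ell k}\ge0$ to data from agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic, with Perron vector $p$.

Standard diffusion has a stability range that does not depend on $A$, but its limit is biased \cite{sayed}. Two families of algorithms remove the bias. The first contains EXTRA \cite{extra}, the exact diffusion strategy of Yuan, Ying, Zhao and Sayed \cite{part1,part2}, and NIDS \cite{nids}. Exact diffusion was derived under the \emph{local balance} condition
\begin{equation}\label{balance}
a_{\ell k}\,p_k=a_{k\ell}\,p_\ell\qquad\text{for all }k,\ell .
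\end{equation}
This condition makes $A\tran$ self-adjoint in a weighted inner product, and for self-adjoint combinations the step-size can be chosen independently of the network \cite{nids,xu}. Without \eqref{balance}, an example in \cite[Sec.~V]{part1} diverges for every step-size, while a second example converges.

The other family consists of the gradient tracking methods \cite{diging,quli,pushpull}. They tolerate nonsymmetric weights, but the standard guarantees \cite{diging,quli} then require the step-size to shrink like the square of a spectral gap. Later work determined worst-case rates for particular tracking recursions \cite{tian}, tuned all coefficients of a recursion to the spectral gap \cite{svl}, and proved minimax bounds for nonconvex stochastic problems in terms of the gap and the skewness of $p$ \cite{liang}. Neither of these two quantities measures the failure of \eqref{balance}.

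The examples in \cite{part1} raise three questions. Is local balance a requirement of one algorithm, or a requirement of exact convergence with a network-independent step-size? How much imbalance can be tolerated? Is there an algorithm whose stability range is essentially the widest possible, whether the policy is balanced or not?

\subsection{Contributions}

We study these questions for all linear time-invariant strategies with one gradient evaluation per iteration. Any finite number of states and exchanges is allowed. Apart from the step-size $\mu$, the coefficients do not depend on the network. A step-size is \emph{admissible} if it yields exact convergence for all costs whose Perron-scaled gradients are $\delta$-Lipschitz. No lower bound on the strong convexity constant is given to the strategy. The results are stated in terms of an \emph{imbalance index} $\chi(A)\ge0$, which is zero exactly when \eqref{balance} holds. If $A$ is doubly stochastic and normal, then
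\begin{equation}\label{chi-intro}
\chi(A)=\max_{\lambda\ne1}\ \frac{(\im\lambda)^2}{(1-\re\lambda)\,|1-\lambda|^2},
\end{equation}
where $\lambda$ runs over the eigenvalues of $A$.

Our first result is constructive. Gradient tracking with two \emph{differently} lazy copies of $A$ converges linearly on every policy whenever $\mu\delta\le c_0/(1+\chi(A))$, where $c_0$ is an absolute constant (Theorem~\ref{thm-up}). The spectral gap does not appear in this condition.

Our main result is the converse (Theorem~\ref{thm-low}). Take any strategy that has an admissible step-size on every network. On \emph{each} normal vertex-transitive policy, which includes each circulant policy, its admissible step-sizes satisfy
\begin{equation}\label{law}
\mu\delta\le\frac{C}{1+\chi(A)},
\end{equation}
where $C$ depends only on the strategy. Thus one explicit recursion has the widest stability range, up to a constant, on all these networks at once. Additional memory, a fixed momentum term, or a fixed number of extra exchanges can improve only the constant. The bound also covers strategies such as exact diffusion, which work on balanced networks but not on all networks, provided that the step-size remains admissible when the imbalance of $A$ is scaled down. In these settings a network-independent step-size is possible precisely when
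\begin{equation}\label{cusp}
|\im\lambda|\le C'\,(1-\re\lambda)^{3/2}
\end{equation}
for some constant $C'$ (Corollary~\ref{cor-cusp}). For strategies that work on all networks, and sufficiently ill-conditioned problems on a normal transitive policy, $1+\chi(A)$ is also the order of the best possible slowdown relative to centralized gradient descent (Corollary~\ref{cor-rate}).

Our third result needs no symmetry. A cover of $A$ is a network in which every agent has the same local surroundings as some agent of $A$. Some strategy has a step-size that is admissible on all finite covers of $A$ if and only if $A$ is locally balanced (Theorem~\ref{thm-cover}). Within our class of strategies, condition \eqref{balance} is therefore the weakest local condition that can guarantee a network-independent step-size.

Several ingredients come from earlier work. The transfer-function description of distributed algorithms, and the pole and zero that exactness requires, are due to Sundararajan, Van Scoy and Lessard \cite{canonical}. Our convergence proof is a weighted passivity argument in the manner of \cite{iqc}. Expression \eqref{chi-intro} occurs as the stability threshold of one particular second-order consensus protocol in \cite{yu}. Instability on directed graphs is known for saddle-point dynamics \cite{ghar} and for higher-order consensus \cite{tegling}, and factoring the dynamics into first-order consensus terms is the idea behind serial consensus \cite{serial}. Our use of Puiseux series is close to the local theory of stable polynomials \cite{bkps}, and the use of covers goes back to Angluin \cite{angluin}. The main new step is to show that every exact strategy either loses stability outright or contains a mode that imbalance pushes out of phase with the network average, and that heterogeneous Hessians can couple the two into a growing oscillation.

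Section~\ref{sec-setup} defines the strategies and the index. Section~\ref{sec-alg} develops the algorithm. Section~\ref{sec-freq} identifies the source of divergence, Section~\ref{sec-law} proves \eqref{law}, and Section~\ref{sec-cover} treats covers.

\emph{Notation:} We write $\jj=\sqrt{-1}$ and $\CC_+=\{s:\re s>0\}$. The vector of ones is $\one$, and $\col\{\cdot\}$ stacks its arguments. An $N\times N$ matrix acts on a stack of $N$ vectors through its Kronecker product with the identity. The relation $X\gtrsim Y$ means $X\ge cY$ for a constant $c>0$, and $X\asymp Y$ means that both $X\gtrsim Y$ and $Y\gtrsim X$ hold. Along a sequence, these relations are required only eventually.

\section{Strategies and Combination Policies}\label{sec-setup}

\subsection{Linear Time-Invariant Strategies}

A \emph{policy} is a nonnegative, irreducible, left-stochastic matrix $A$ with at least one positive diagonal entry. It is primitive, and its Perron vector satisfies $Ap=p$, $\one\tran p=1$ and $p_k>0$. Put
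\[
W\define A\tran,\qquad L\define I-W,\qquad f_k\define (q_k/p_k)J_k .
\]
As in \cite{part1}, agent $k$ applies the step-size $\mu q_k/p_k$ to $\nabla J_k$, or equivalently the step-size $\mu$ to $\nabla f_k$. We assume that this scaling is available to the agents. For doubly stochastic policies, $p$ is uniform and can be absorbed into $\mu$.

Throughout, each $f_k$ is convex with a $\delta$-Lipschitz gradient, and $\sum_kp_kf_k$ is $\nu$-strongly convex for some $\nu>0$. We set $\kappa=\delta/\nu$, $w_i=\col\{w_{k,i}\}$ and $\nabla f(w_i)=\col\{\nabla f_k(w_{k,i})\}$.

\begin{definition}[\sc Strategies]\label{def-strategy}
A strategy consists of real polynomial matrices $\mathsf F(\lambda)$, $\mathsf B(\lambda)$, $\mathsf C(\lambda)$ of sizes $n_s\times n_s$, $n_s\times1$ and $1\times n_s$. On a policy $A$, with step-size $\mu>0$, it runs
\begin{equation}\label{lti}
\xi_{i+1}=\mathsf F(W)\xi_i-\mu\,\mathsf B(W)\nabla f(w_i),\qquad w_i=\mathsf C(W)\xi_i,\qquad \xi_0=0 .
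\end{equation}
The step-size is \emph{admissible} on $A$ if $w_{k,i}\to w^\star$ for every agent, in every dimension $M$, and for all costs as above with the given $\delta$.

The strategy is \emph{exact} if it has an admissible step-size on each symmetric two-agent policy with $0<a_{12}\le1/2$. It is \emph{universal} if it has one on every policy. In both cases the step-size may depend on the policy.
\end{definition}

Each agent stores $n_s$ vectors, and the degrees of the polynomials bound the number of exchanges per iteration. The transfer function of the strategy is
\begin{equation}\label{G}
G(z,\lambda)\define\mathsf C(\lambda)\big(zI-\mathsf F(\lambda)\big)^{-1}\mathsf B(\lambda).
\end{equation}
For instance, with $\bar\lambda=(1+\lambda)/2$, exact diffusion and DIGing \cite{diging} correspond respectively to
\begin{equation}\label{examples}
G=\frac{\bar\lambda(z-1)}{z^2-2\bar\lambda z+\bar\lambda}
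\qquad\text{and}\qquad
G=\frac{z-1}{(z-\lambda)^2}.
\end{equation}
Our lower bounds use quadratic costs only.

\subsection{Imbalance of a Combination Policy}

Equip $\CC^N$, and likewise stacks of vectors, with the inner product $\langle v,v'\rangle=\sum_kp_kv_k^*v_k'$ and its norm $\|\cdot\|$. With $P=\mathrm{diag}(p)$, the adjoint of $W$ is $W^*=P^{-1}AP$. Hence \eqref{balance} says that $L=L^*$. Let
\[
S\define\tfrac12(L+L^*),\qquad K\define\tfrac12(L-L^*),\qquad \cX\define\{v:p\tran v=0\}.
\]
The subspace $\cX$ is invariant under $L$ and $L^*$. Direct expansion and Jensen's inequality give
\begin{equation}\label{dirichlet}
\|v\|_S^2\define\langle v,Sv\rangle=\tfrac12\sum_{k,\ell}p_ka_{\ell k}|v_k-v_\ell|^2\ \ge\ \tfrac12\|Lv\|^2 .
\end{equation}
By irreducibility, $S$ is positive definite on $\cX$. Its smallest eigenvalue there is the \emph{spectral gap} $\sigma\in(0,2]$. All inverses of $S$ and $L$ are taken on $\cX$.

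\begin{definition}[\sc Imbalance index]
The imbalance index of a policy is
\begin{equation}\label{chi}
\chi(A)\define\lambda_{\max}\Big(S^{-1}-\tfrac12\big(L^{-1}+(L^*)^{-1}\big)\Big).
\end{equation}
For a number $\gamma=re^{-\jj\theta}$ with $|1-\gamma|<1$, we similarly write
\begin{equation}\label{chi-scalar}
\chi(\gamma)\define\frac1{\re\gamma}-\re\frac1\gamma=\frac{\sin^2\theta}{\re\gamma}.
\end{equation}
\end{definition}

The condition $|1-\gamma|<1$ is the same as $r^2<2\re\gamma$, so that
\begin{equation}\label{chi-r}
\chi(\gamma)\le2/r^2 .
\end{equation}
The operator in \eqref{chi} is familiar from Markov chain Monte Carlo. It measures the reduction in asymptotic variance that a chain achieves over its reversible part \cite{chenhwang}.

We call $A$ \emph{normal} if $LL^*=L^*L$. We call it \emph{transitive} if any agent can be mapped to any other by a permutation that preserves $A$. A transitive policy is doubly stochastic. Translation-invariant policies on a finite abelian group, such as those on rings, tori, hypercubes and exponential graphs, are both normal and transitive.

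\subsection{Useful Properties}

\begin{lemma}[\sc Properties of the index]\label{lem-chi}
We have $0\le\chi(A)\le1/\sigma$, and $\chi(A)=0$ if and only if $A$ is locally balanced. For $v,v'\in\cX$,
\begin{equation}\label{Kbound}
|\langle v',Kv\rangle|\le\sqrt{\chi(A)}\,\|v'\|_S\,\|Lv\| .
\end{equation}
If $A$ is normal, then $\chi(A)$ is the largest value of $\chi(1-\lambda)$ over the eigenvalues $\lambda\ne1$ of $A$.
\end{lemma}

\begin{proof}
Since $\re\langle v,Kv\rangle=0$, the quadratic form of the operator in \eqref{chi} at the vector $Lv$ equals
\[
\|S^{-1/2}(S+K)v\|^2-\|v\|_S^2=\|S^{-1/2}Kv\|^2 .
\]
Hence $\chi(A)=\|S^{-1/2}KL^{-1}\|^2$. This gives \eqref{Kbound} and shows that $\chi(A)$ is nonnegative and vanishes exactly when $K=0$. The left side of the display is at most $\|Lv\|^2/\sigma$, so $\chi(A)\le1/\sigma$. For normal $A$, diagonalize $L$ in an orthonormal basis.
\end{proof}

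\noindent\textbf{Policy 1 (Biased ring).} Let $N\ge3$. Each agent gives weight $1/2$ to itself and weights $(1\pm\epsilon)/4$ to its two neighbors, where $0\le\epsilon\le1$. The gap is $\sigma=\sin^2(\pi/N)$ for every $\epsilon$, whereas
\begin{equation}\label{ring}
\chi(A)=\frac{\epsilon^2}{\sin^2(\pi/N)\,\big(\epsilon^2+\tan^2(\pi/N)\big)}\asymp\min\{\epsilon^2N^4,\,N^2\}.
\end{equation}
The case $\epsilon=1$ is the directed ring.

\smallskip
\noindent\textbf{Policy 2 (Slow triangle).} Three agents on a directed cycle give weight $\epsilon\in(0,1/2]$ to their predecessor and $1-\epsilon$ to themselves. The nonzero eigenvalues of $L$ are $\sqrt3\,\epsilon\,e^{\pm\jj\pi/6}$, and $\chi(A)=1/(6\epsilon)$.

\section{Development of Detuned Tracking}\label{sec-alg}

The transfer function of DIGing in \eqref{examples} has a double pole, which produces a strong resonance when $\lambda$ is close to the unit circle. We separate the two poles by using two different lazy versions of $A$.

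\medskip
\noindent\HRule\\
\textbf{Algorithm 1} (Detuned tracking for agent $k$)\\[-2mm]
\HRule\\
\textbf{Setting:} Choose $w_{k,0}$ and let $\psi_{k,0}=\phi_{k,0}=w_{k,0}$.\\
\textbf{Repeat for $i=0,1,2,\ldots$}
\begin{align}
\psi_{k,i+1}&=\tfrac12\psi_{k,i}+\tfrac12\textstyle\sum_\ell a_{\ell k}\psi_{\ell,i}-\mu\nabla f_k(w_{k,i}),&&\text{(fast branch)}\\
\phi_{k,i+1}&=\tfrac34\phi_{k,i}+\tfrac14\textstyle\sum_\ell a_{\ell k}\phi_{\ell,i}-\mu\nabla f_k(w_{k,i}),&&\text{(slow branch)}\\
w_{k,i+1}&=2\psi_{k,i+1}-\phi_{k,i+1}.&&\text{(correction)}
\end{align}
\HRule
\medskip

In steady state the slow branch has twice the bias of the fast branch, so the correction cancels it. With $\zeta=z-1$, the transfer function is
\begin{equation}\label{Gdet}
G(z,W)=2(\zeta+L/2)^{-1}-(\zeta+L/4)^{-1}=\zeta\,(\zeta+L/2)^{-1}(\zeta+L/4)^{-1}.
\end{equation}
Algorithm 1 is therefore gradient tracking with two different mixing matrices, a freedom already present in \cite{pushpull}. The benefit of this particular choice is the following inequality, which is proved in Appendix~\ref{app-pass}.

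\begin{lemma}[\sc Passivity up to the imbalance]\label{lem-pass}
Let $0\le\eta\le\sigma/8$ and $|z|^2=1-\eta$. For $u\in\cX$ and $x=G(z,W)u$, with $G$ as in \eqref{Gdet},
\begin{equation}\label{pass}
\re\langle x,u\rangle\ge\tfrac12\|x\|_S^2-\Gamma\|u\|^2,\qquad
\Gamma\define C_1\Big(1+\chi(A)+\frac{\eta}{\sigma^2}\Big),
\end{equation}
where $C_1=2\cdot10^4$.
\end{lemma}

We have made no attempt to optimize the constants.

\begin{theorem}[\sc Convergence on every policy]\label{thm-up}
Let $c_0=1/(8C_1)$, let $A$ be any policy, and suppose that $\mu\delta\le c_0/(1+\chi(A))$. From any starting point, Algorithm 1 satisfies
\begin{equation}\label{rate}
\|w_i-\one\otimes w^\star\|^2\le B\,(1-\eta)^i,\qquad
\eta=c_0\min\Big\{\mu\nu,\ \frac\sigma\kappa,\ \frac{\sigma^2}{\mu\delta}\Big\},
\end{equation}
with $B$ independent of $i$. In particular, Algorithm 1 is universal. If every $f_k$ is $\nu$-strongly convex, then $\sigma/\kappa$ may be replaced by $\sigma$ in \eqref{rate}.
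\end{theorem}

\begin{proof}
Let $g^\star=\nabla f(\one\otimes w^\star)$, which lies in $\cX$ by optimality. The pair
\[
\psi^\star=\one\otimes w^\star-2\mu L^{-1}g^\star,\qquad \phi^\star=\one\otimes w^\star-4\mu L^{-1}g^\star
\]
is a fixed point with output $\one\otimes w^\star$. Put $e_i=w_i-\one\otimes w^\star$ and $u_i=\nabla f(w_i)-g^\star$. Write $\check v$ for the orthogonal projection of $v$ on $\cX$, and $\bar v=v-\check v$ for its consensus component. The two branches have equal consensus components at all times. Therefore
\begin{equation}\label{split}
\bar e_{i+1}=\bar e_i-\mu\bar u_i,\qquad \check e_i=o_i-\mu x_i ,
\end{equation}
where $x_i$ is the zero-state response of \eqref{Gdet} to the input $\check u_i$, and $o_i$ is the response to the initial error. For $\tau\in\{1/2,1/4\}$, inequality \eqref{dirichlet} gives
\begin{equation}\label{contract}
\|(I-\tau L)v\|^2\le\|v\|^2-2\tau(1-\tau)\|v\|_S^2\le\|v\|^2-\tau\|v\|_S^2 .
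\end{equation}
Hence $\|o_i\|^2=O((1-\sigma/4)^i)$.

Fix a horizon $i_0$ and write $\sum'X_i=\sum_{i=0}^{i_0}(1-\eta)^{-i}X_i$. We have $\eta\le\sigma/8$, so $\sum'\|o_i\|^2$ is bounded uniformly in $i_0$. Truncate the input after time $i_0$, integrate \eqref{pass} over the circle $|z|^2=1-\eta$, and apply Parseval's identity. By causality,
\[
{\sum}'\langle x_i,\check u_i\rangle\ge{\sum}'\Big(\frac\sigma2\|x_i\|^2-\Gamma\|\check u_i\|^2\Big).
\]
Squaring the first relation in \eqref{split} and summing gives
\[
2\mu{\sum}'\langle\bar e_i,\bar u_i\rangle\le\|\bar e_0\|^2+{\sum}'\big(\eta\|\bar e_i\|^2+\mu^2\|\bar u_i\|^2\big).
\]
With $Q_i=\langle e_i,u_i\rangle$, these two bounds imply
\begin{equation}\label{energy}
{\sum}'\Big(Q_i+\frac{\mu\sigma}2\|x_i\|^2\Big)\le\frac{\|\bar e_0\|^2}{2\mu}
+{\sum}'\Big(\frac\eta{2\mu}\|\bar e_i\|^2+\mu\Gamma\|u_i\|^2+\|o_i\|\,\|u_i\|\Big).
\end{equation}
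Convexity and smoothness give $\|u_i\|^2\le\delta Q_i$. Our choices ensure $\mu\delta\Gamma\le1/4$. The last two terms in \eqref{energy} are therefore at most $Q_i/2+\delta\|o_i\|^2$ in total.

For the remaining term, let $D_k(v)=f_k(w^\star+v)-f_k(w^\star)-\nabla f_k(w^\star)\tran v$. This function is convex, and $\bar e_{k,i}/2$ is the midpoint of $e_{k,i}$ and $-\check e_{k,i}$. Since $\bar e_{k,i}$ does not depend on $k$,
\[
\frac\nu8\|\bar e_i\|^2\le\sum_kp_kD_k(\bar e_{k,i}/2)\le\frac12Q_i+\frac\delta4\|\check e_i\|^2 .
\]
Consequently,
\begin{equation}\label{mean}
\nu\|\bar e_i\|^2\le4Q_i+4\delta\mu^2\|x_i\|^2+4\delta\|o_i\|^2 .
\end{equation}
Using $\eta\le\mu\nu/8$ and $\eta\le\sigma/(8\kappa)$, we obtain
\[
\frac{\eta}{2\mu}\|\bar e_i\|^2\le\frac14Q_i+\frac{\mu\sigma}4\|x_i\|^2+\frac\delta4\|o_i\|^2 .
\]
If every $f_k$ is $\nu$-strongly convex, then $\nu\|\bar e_i\|^2\le Q_i$, and the same bound follows from $\eta\le\mu\nu/8$ alone. Substitution in \eqref{energy} shows that $\sum'(Q_i+\mu\sigma\|x_i\|^2)$ is bounded uniformly in $i_0$. Now \eqref{split} and \eqref{mean} give \eqref{rate}.
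\end{proof}

\noindent\textbf{Remark 1. (Iteration counts)} The choice $\mu\delta=c_0\sigma/3$ is always allowed, and it gives $1/\eta=O(\kappa/\sigma)$. If every $f_k$ is $\nu$-strongly convex, the choice $\mu\delta=\min\{c_0/(1+\chi(A)),\sigma\sqrt\kappa\}$ gives
\begin{equation}\label{count}
1/\eta=O\big(\kappa(1+\chi(A))+\sqrt\kappa/\sigma\big).
\end{equation}

\noindent\textbf{Remark 2. (Effect of detuning)} On the directed ring, Theorem~\ref{thm-up} allows $\mu\delta\asymp N^{-2}$. For DIGing with common curvature $h/\mu$, an eigenvalue $\gamma$ of $L$ produces the closed-loop poles
\[
z=1-\gamma-h/2\pm\sqrt{h\gamma+h^2/4}.
\]
Take $\gamma=\jj\pi/N+O(N^{-2})$ and $h=CN^{-3}$. For a large constant $C$ and large $N$, one pole has real part above one. Thus DIGing requires $\mu\delta=O(N^{-3})$.

\section{Frequency-Domain Formulation of Divergence}\label{sec-freq}

We now fix an arbitrary strategy. The substitution $z=(1+s)/(1-s)$ maps $\CC_+$ onto the exterior of the unit disc, including $z=\infty$. Write
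\begin{equation}\label{g}
g(s,\gamma)\define G\Big(\frac{1+s}{1-s},\,1-\gamma\Big)=\frac{\sn(s,\gamma)}{\sd(s,\gamma)},
\end{equation}
where $\sn$ and $\sd$ are coprime real polynomials. The denominator divides $\det((1+s)I-(1-s)\mathsf F(1-\gamma))$, so $\sd(1,\gamma)\ne0$ for every $\gamma$. Thus $g(\cdot,\gamma)$ is a well-defined rational function for each $\gamma$, and $g(1,\gamma)=0$.

\subsection{Obstructions to Convergence}

\begin{definition}[\sc Obstructions]
Let $t>0$. We say that $\gamma$ has a \emph{simple obstruction of depth $t$} if $g(s,\gamma)=-t$ for some $s\in\CC_+$. It has a \emph{mixed obstruction of depth $t$} if
\begin{equation}\label{mixed}
(1-\omega)\,g(s,0)+\omega\,g(s,\gamma)=-t
\end{equation}
for some $\omega\in(0,1)$ and some $s\in\CC_+$ at which both values are finite. We let $\Delta(\gamma)\in[0,\infty]$ be the supremum of the depths of all obstructions of either kind.
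\end{definition}

A pole of $g(\cdot,\gamma)$ in $\CC_+$ produces simple obstructions of unbounded depth. Since $g$ has real coefficients, $\Delta(\bar\gamma)=\Delta(\gamma)$. Part (b) of the next lemma is the pole and zero condition of \cite{canonical}.

\begin{lemma}[\sc Consequences of admissibility]\label{lem-obs}
Let $\mu$ be admissible on $A$, and let $\gamma$ be an eigenvalue of $L$.
\begin{itemize}
\item[(a)] The number $\gamma$ has no simple obstruction of depth $t\ge1/(\mu\delta)$. In particular, $g(\cdot,\gamma)$ has no pole in $\CC_+$.
\item[(b)] At $s=0$, the function $g(\cdot,\gamma)$ has a pole if $\gamma=0$ and vanishes if $\gamma\ne0$.
\item[(c)] If $A$ is transitive and $\gamma\ne0$, then $\gamma$ has no mixed obstruction of depth $t\ge1/(\mu\delta)$. Hence $\mu\delta\,\Delta(\gamma)\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $f_k(w)=\frac12w^*H_kw-\re(d_k^*w)$, where the $H_k$ are Hermitian, $0\le H_k\le\delta I$ and $\sum_kH_k>0$. Complex variables are legitimate: the strategy has real coefficients, so this is a real problem of twice the dimension. With $H=\mathrm{diag}\{H_k\}$, $d=\col\{d_k\}$ and $G=G(z,W)$, recursion \eqref{lti} gives
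\begin{equation}\label{T}
\sum_{i\ge0}w_iz^{-i}=\frac{\mu z}{z-1}\,T(z)\,d,\qquad T\define G(I+\mu HG)^{-1}.
\end{equation}
The iterates converge for every $d$. Hence the rational matrix $T$ has no pole in $|z|\ge1$, and the limit of $w_i$ is $\mu T(1)d$.

First take scalar costs with $H_k=h\in(0,\delta]$. If $Lv=\gamma v$, then $T$ multiplies $v$ by $g/(1+\mu hg)$, where $g=g(s,\gamma)$. Thus $g\ne-1/(\mu h)$ on $\CC_+$, which proves (a). For $d=v$, the minimizer is $p\tran v/h$. If $\gamma\ne0$, then $p\tran v=0$, and so $g$ vanishes at $s=0$. If $v=\one$, then $\mu g/(1+\mu hg)$ must equal $1/h$ at $s=0$, which forces a pole. This proves (b).

For (c), the orthogonal projector onto the $\gamma$-eigenspace commutes with all permutations that preserve $A$. Its diagonal is therefore constant. So the eigenspace is spanned by the columns of a matrix whose columns are orthogonal and of equal length, and whose rows $v_k\tran$ have unit Euclidean length. Moreover, $\sum_kv_k=0$. Suppose that \eqref{mixed} holds with $t\ge1/(\mu\delta)$ at a point corresponding to $z_0$. This point is finite because $g(1,\cdot)=0$. Define
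\begin{equation}\label{hess}
u_k=\col\{\sqrt{1-\omega},\ \sqrt\omega\,v_k\},\qquad H_k=\frac{u_ku_k^*}{\mu t}.
\end{equation}
Then $0\le H_k\le\delta I$. The sum $\sum_kH_k$ is diagonal with positive entries. For $u=\col\{u_k\}$, the $k$-th block of $Gu$ is
\[
\col\{g(s,0)\sqrt{1-\omega},\ g(s,\gamma)\sqrt\omega\,v_k\}.
\]
At $z_0$ its inner product with $u_k$ is $-t$. Thus $(I+\mu HG)u\to0$ as $z\to z_0$. Since
\begin{equation}\label{sens}
(I+\mu HG)^{-1}=I-\mu HT,
\end{equation}
the matrix $T$ has a pole at $z_0$. This is a contradiction.
\end{proof}

We use two elementary facts to find obstructions.

\smallskip
\noindent\textbf{(F1)} Let $F$ be rational, with $F(y)\sim cy^n$ as $y\to0$ or as $y\to\infty$, where $c\ne0$ and $n\ne0$. Then $F$ takes negative real values at points of $\CC_+$ arbitrarily close to that limit point, except possibly when
\[
|n|=1\text{ and }\re c\ge0,\qquad\text{or}\qquad |n|=2\text{ and }c>0 .
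\]
Indeed, in all other cases $ce^{\jj n\vartheta}<0$ for some $|\vartheta|<\pi/2$. Apply the intermediate value theorem to $\im F$ on short circular arcs across that direction.

\smallskip
\noindent\textbf{(F2)} Let $\vartheta_0,\vartheta_1\in(0,\pi)$ with $\vartheta_0+\vartheta_1>\pi$, and let $r_0,r_1>0$. The open segment from $r_0e^{-\jj\vartheta_0}$ to $r_1e^{\jj\vartheta_1}$ crosses the real axis at
\[
\frac{r_0r_1\sin(\vartheta_0+\vartheta_1)}{r_0\sin\vartheta_0+r_1\sin\vartheta_1}\le-\tfrac12\min\{r_0,r_1\}\,|\sin(\vartheta_0+\vartheta_1)| .
\]

\subsection{Structure near the Consensus Mode}

In this subsection we assume that the strategy has admissible step-sizes on a collection of policies that, together, have infinitely many distinct eigenvalues. Every exact strategy satisfies this assumption. It has three consequences.

First, Lemma~\ref{lem-obs}(a),(b) and (F1) show that
\begin{equation}\label{E1}
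g(s,0)=\alpha s^{-m}(1+O(s)),\qquad \alpha>0,\quad m\in\{1,2\}.
\end{equation}
Second, $\sn(0,\gamma)=0$ for infinitely many $\gamma$. By coprimality,
\begin{equation}\label{E2}
s\text{ divides }\sn,\qquad \sd(0,\cdot)\not\equiv0 .
\end{equation}
Third, $g(\cdot,0)$ is nonconstant and vanishes at $s=1$. By the open mapping theorem there is a constant $h_1$, depending only on the strategy, such that
\begin{equation}\label{h1}
\gamma=0\text{ has simple obstructions of all depths in }(0,1/h_1].
\end{equation}
In particular, every admissible step-size satisfies $\mu\delta<h_1$.

We call the roots of $\sd(\cdot,\gamma)$ that tend to zero with $\gamma$ the \emph{slow poles}. They are true poles for small $\gamma\ne0$, because $\sn$ and $\sd$ have only finitely many common zeros. By Puiseux's theorem \cite[Ch.~II, Sec.~1]{kato}, they are given by convergent series in a fractional power of $\gamma$, and continuation around $\gamma=0$ permutes them. By \eqref{E2}, each has a leading term $\beta\gamma^\varrho$ with $\beta\ne0$ and a rational \emph{exponent} $\varrho>0$. Continuation shows that $\beta e^{2\pi\jj k\varrho}\gamma^\varrho$ is also the leading term of a slow pole for every integer $k$.

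Three or more equally spaced directions cannot lie in a closed half-plane. Hence, if $g(\cdot,\gamma)$ has no pole in $\CC_+$ for small real $\gamma>0$, then
\begin{equation}\label{half}
\text{either $\varrho$ is an integer, or $\varrho-\tfrac12$ is an integer and $\re\beta=0$.}
\end{equation}

The next lemma locates the scale at which the strategy passes from the zero required by \eqref{E2} to the large gain required by \eqref{E1}.

\begin{lemma}[\sc Dominant scale]\label{lem-scale}
Suppose that all slow poles have integer exponents. Then there are integers $a,b\ge1$ and a nonzero real rational function $R$, with $R(0)=0$, such that
\begin{equation}\label{scale}
\gamma^b\,g(\gamma^ax,\gamma)=R(x)+O(r)\qquad\text{as }r=|\gamma|\to0 .
\end{equation}
The estimate is uniform on compact sets that avoid a certain finite set. It is also uniform on the annulus $C_2r\le|x|\le c_2$, for suitable constants $c_2,C_2>0$.
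\end{lemma}

\begin{proof}
For each integer $a\ge0$, extract the lowest power of $\gamma$ from $\sn(\gamma^ax,\gamma)$ and from $\sd(\gamma^ax,\gamma)$. This gives an integer $b_a$ and a nonzero real rational function $R_a$ such that
\[
\gamma^{b_a}g(\gamma^ax,\gamma)=R_a(x)+O(r),
\]
locally uniformly outside a finite set. We have $b_0=0$. By \eqref{E2}, the power extracted from the numerator is at least $a$, while that from the denominator is at most the order of $\sd(0,\gamma)$ at zero. Hence $b_a\to-\infty$.

Fix $a$, and take $c_2$ small and $C_2$ large. In the variable $x$, a slow pole has modulus asymptotic to $|\beta|r^{\varrho-a}$. Since $\varrho-a$ is an integer, the annulus $C_2r\le|x|\le c_2$ contains no pole when $r$ is small. On its outer circle $g=O(r^{-b_a})$, and on its inner circle $g=O(r^{-b_{a+1}})$.

Apply this with $a=0$. If $b_1\le0$, the maximum principle bounds $g$ uniformly on the annulus. Letting $\gamma\to0$ contradicts \eqref{E1}. Thus $b_1\ge1$.

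Now let $b$ be the maximum of the $b_a$, let $a$ be the \emph{largest} index that attains it, and put $R=R_a$. Then $a,b\ge1$ and $b_{a+1}\le b-1$. Hence $\gamma^bg=O(r)$ on the inner circle. The function $\gamma^bg/x$ is therefore uniformly bounded on both circles, and so on the annulus. Letting $\gamma\to0$ shows that $R(x)/x$ is bounded for $0<|x|\le c_2$. Thus $R(0)=0$, and $\gamma^bg-R=O(r)$ on both circles. A last application of the maximum principle gives \eqref{scale} on the annulus.
\end{proof}

Suppose that \eqref{scale} holds, and that $\gamma=re^{-\jj\theta}$ runs through a sequence with $r\to0$ and $\theta\to\theta_\infty$. Then, locally uniformly outside a finite set,
\begin{equation}\label{F}
r^bg(r^ay,\gamma)\to F(y)\define e^{\jj b\theta_\infty}R\big(e^{\jj a\theta_\infty}y\big).
\end{equation}
If $R(x)\sim\rho x^n$ at the origin, where $\rho$ is real and nonzero and $n\ge1$, then
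\begin{equation}\label{c}
F(y)\sim cy^n,\qquad c=\rho\,e^{\jj(b+an)\theta_\infty}.
\end{equation}

\begin{lemma}[\sc Obstructions from the limit]\label{lem-limit}
Along such a sequence, the following hold.
\begin{itemize}
\item[(a)] If $F$ takes a negative real value in $\CC_+$, then $\gamma$ has a simple obstruction of depth $\gtrsim r^{-b}$.
\item[(b)] Unless $n=m=1$ and $c>0$, we have $\Delta(\gamma)\gtrsim r^{-\min\{b,\,am\}}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $F$ is an open map, the negative value may be taken at a point outside the exceptional finite set. By Hurwitz's theorem, the left side of \eqref{F} eventually takes the same value nearby.

(b) By (a) and (F1), we may assume that $n=2$ and $c>0$, or that $n=1$ and $|\arg c|\le\pi/2$. Suppose that $\arg c\ge0$; the other case is its mirror image. Outside the excluded case, we can choose $\vartheta$ slightly below $\pi/2$ so that
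\[
\arg c+n\vartheta\in(0,\pi),\qquad m\vartheta\in(0,\pi),\qquad \arg c+(n+m)\vartheta>\pi .
\]
Fix a point $y$ of small modulus and argument $\vartheta$, and let $s=r^ay$. Then $g(s,\gamma)$ has modulus $\asymp r^{-b}$ and argument close to $\arg c+n\vartheta$. By \eqref{E1}, $g(s,0)$ has modulus $\asymp r^{-am}$ and argument tending to $-m\vartheta$. Apply (F2).
\end{proof}

\section{The Step-Size Law}\label{sec-law}

\begin{proposition}[\sc Depth of obstructions]\label{prop}
For every exact strategy there are constants $c_3,\chi_0,\theta_0>0$ such that
\[
\Delta(\gamma)\ge c_3\,\chi(\gamma)
\]
whenever $|1-\gamma|<1$, $\chi(\gamma)\ge\chi_0$ and $|\arg\gamma|\le\theta_0$. For a universal strategy, the restriction on $\arg\gamma$ can be dropped.
\end{proposition}

\begin{proof}
We prove the first statement here and the second in Appendix~\ref{app-univ}. If the first statement fails, there is a sequence $\gamma=re^{-\jj\theta}$ with
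\begin{equation}\label{contra}
\chi(\gamma)\to\infty,\qquad \Delta(\gamma)/\chi(\gamma)\to0,
\end{equation}
and $\theta\to0$. By conjugation we may take $\theta>0$. Then $\chi(\gamma)\sim\theta^2/r$, so $r=o(\theta^2)$. Exactness and Lemma~\ref{lem-obs}(a) give \eqref{half}.

\emph{Case 1: some exponent $\varrho$ is not an integer.} Both signs of $\beta$ occur, so we may take $\beta=\jj|\beta|$. The expression $\sd(\gamma^\varrho x,\gamma)$ is a polynomial in $x$ and $\gamma^{1/2}$. After removing the lowest power of $\gamma^{1/2}$, the argument principle shows that the mean of its roots near $x=\beta$ is analytic in $\gamma^{1/2}$. The mean of the corresponding slow poles is thus $\gamma^\varrho(\beta+O(\sqrt r))$. Its real part is
\[
r^\varrho\big(|\beta|\sin(\varrho\theta)+O(\sqrt r)\big),
\]
which is eventually positive. So some pole lies in $\CC_+$ and $\Delta(\gamma)=\infty$, contrary to \eqref{contra}.

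\emph{Case 2: all exponents are integers.} Apply Lemma~\ref{lem-scale}, and use \eqref{c} with $\theta_\infty=0$. Unless $n=m=1$ and $\rho>0$, Lemma~\ref{lem-limit}(b) gives $\Delta(\gamma)\gtrsim1/r$, contrary to \eqref{contra}.

It remains to treat $n=m=1$ and $\rho>0$. Fix a small $\epsilon>0$ and put $s=\jj\epsilon\theta r^a$. The point $x=s/\gamma^a$ has modulus $\epsilon\theta$, so it eventually lies in the annulus of Lemma~\ref{lem-scale}. Hence
\begin{align*}
g(s,\gamma)&=\jj\,\rho\,\epsilon\theta\,r^{-b}\,e^{\jj(a+b)\theta}\Big(1+O(\epsilon\theta)+O\Big(\frac r{\epsilon\theta}\Big)\Big),\\
g(s,0)&=-\jj\,\frac{\alpha}{\epsilon\theta r^a}\,\big(1+O(\epsilon\theta r^a)\big),
\end{align*}
with implied constants independent of $\epsilon$. Recall that $a+b\ge2$ and $r/\theta=o(\theta)$. If $\epsilon$ is small enough, these two numbers satisfy the hypotheses of (F2), with
\[
\theta\le\vartheta_0+\vartheta_1-\pi=O(\theta).
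\]
Both have modulus $\gtrsim\theta/r$. Their segment therefore crosses the negative axis at a distance $\gtrsim\theta^2/r$ from the origin. By continuity, this persists when $s$ is moved slightly into $\CC_+$. Thus $\Delta(\gamma)\gtrsim\chi(\gamma)$, again contrary to \eqref{contra}.
\end{proof}

For a doubly stochastic policy, define
\[
A_t\define\tfrac{1+t}2A+\tfrac{1-t}2A\tran,\qquad 0\le t\le1 .
\]
This policy has the same symmetric part as $A$, while its antisymmetric part is scaled by $t$.

\begin{theorem}[\sc Step-size law]\label{thm-low}
For every exact strategy there is a constant $C$, depending only on the strategy, with the following properties.
\begin{itemize}
\item[(a)] Suppose that the strategy is universal, $A$ is transitive, and $\mu$ is admissible on $A$. Then $\mu\delta\le C/(1+\chi(1-\lambda))$ for every eigenvalue $\lambda\ne1$ of $A$. If $A$ is also normal, then
\begin{equation}\label{main}
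\mu\delta\le\frac C{1+\chi(A)}.
\end{equation}
\item[(b)] Whether or not the strategy is universal, \eqref{main} holds if $A$ is normal and transitive and $\mu$ is admissible on $A_t$ for all $t\in[0,1]$.
\end{itemize}
Algorithm 1 attains \eqref{main} up to the constant in both settings.
\end{theorem}

\begin{proof}
(a) Let $\gamma=1-\lambda$. If $\chi(\gamma)<\chi_0$, use $\mu\delta<h_1$. Otherwise, Lemma~\ref{lem-obs}(c) and Proposition~\ref{prop} give $\mu\delta\le1/(c_3\chi(\gamma))$. For normal $A$, apply Lemma~\ref{lem-chi}.

(b) Choose an eigenvalue $\gamma$ of $L$ with $\chi(\gamma)=\chi(A)$. Each $A_t$ is transitive, and by normality $I-A_t\tran$ has the eigenvalue $\gamma_t=\re\gamma+\jj t\im\gamma$. Choose $t$ so that $|\arg\gamma_t|=\min\{|\arg\gamma|,\theta_0\}$. By \eqref{chi-scalar}, $\chi(\gamma_t)\ge\chi(A)\sin^2\theta_0$. Now argue as in (a), using the first statement of Proposition~\ref{prop}.

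Formula \eqref{chi-scalar} also shows that $\chi(A_t)\le\chi(A)$ for normal $A$. The final assertion therefore follows from Theorem~\ref{thm-up}.
\end{proof}

\noindent\textbf{Remark 3. (The hypothesis in part (b))} Some such hypothesis is needed to exclude strategies built for one eigenvalue angle. Run Algorithm 1 with $L^{12}$ in place of $L$. This strategy is exact. On Policy 2, the matrix $I-L^{12}$ is a symmetric policy, so $\mu\delta=c_0$ is admissible even as $\chi(A)\to\infty$.

\begin{corollary}[\sc Three-halves law]\label{cor-cusp}
For a family $\mathcal F$ of normal transitive policies, the following are equivalent:
\begin{itemize}
\item[(i)] some universal strategy has a step-size that is admissible on every $A\in\mathcal F$;
\item[(ii)] some exact strategy has a step-size that is admissible on $A_t$ for all $A\in\mathcal F$ and $t\in[0,1]$;
\item[(iii)] $\sup_{A\in\mathcal F}\chi(A)<\infty$;
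\item[(iv)] for some $C'$, all eigenvalues of all $A\in\mathcal F$ satisfy \eqref{cusp}.
\end{itemize}
\end{corollary}

\begin{proof}
The first three statements are equivalent by Theorem~\ref{thm-low}. For an eigenvalue $\lambda\ne1$, write $1-\lambda=x+\jj y$. Then $\chi(1-\lambda)=y^2/(x(x^2+y^2))\le y^2/x^3$, so (iv) implies (iii). Conversely, suppose that $\chi(1-\lambda)\le B$ with $B>0$. If $x\le1/(2B)$, then $y^2\le2Bx^3$. Otherwise, $y^2\le1\le8B^3x^3$.
\end{proof}

For example, on the biased ring \eqref{ring}, a universal strategy can keep a network-independent step-size only if the relative asymmetry $\epsilon$ is $O(N^{-2})$. An asymmetry of order $N^{-1}$ is already as harmful as making every link one-way.

\smallskip
\noindent\textbf{Remark 4. (General policies)} Consider all policies with $\chi(A)\le B$, without any symmetry assumption. Algorithm 1 has the common step-size $\mu\delta=c_0/(1+B)$ on this class. For $B\ge1$, the class contains Policy 2 with $\epsilon=1/(6B)$, together with all its $A_t$. Theorem~\ref{thm-low}(b) thus shows that no exact strategy improves on the order $1/(1+B)$.

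\smallskip
The step-size law also determines the speed of convergence on ill-conditioned problems. Define the \emph{rate} of a run as $\limsup_i\|w_i-\one\otimes w^\star\|^{1/i}$.

\begin{corollary}[\sc Slowdown caused by imbalance]\label{cor-rate}
Let $A$ be normal and transitive, and consider problems in which every $f_k$ is $\nu$-strongly convex.
\begin{itemize}
\item[(a)] If $\kappa\ge\sigma^{-2}$, then Algorithm 1 with a suitable step-size has rate at most $1-c/(\kappa(1+\chi(A)))$, where $c>0$ is absolute.
\item[(b)] For each universal strategy there are $C$, depending only on the strategy, and $\kappa_0$, depending also on $A$, with the following property. If $\kappa\ge\kappa_0$, then for every $\mu>0$ some quadratic problem has rate at least $1-C/(\kappa(1+\chi(A)))$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is \eqref{count}. For (b), Proposition~\ref{prop} and \eqref{h1} provide an eigenvalue of $L$ with an obstruction of depth $t>1/h_0$, where $h_0=C''/(1+\chi(A))$ and $C''$ depends only on the strategy. The proof of Lemma~\ref{lem-obs} then provides blocks $0\le\widehat H_k\le t^{-1}I$ such that $I+\widehat HG(z,W)$ is singular at some point with $|z|>1$.

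Every $\lambda$ in the open unit disc is a convex combination, with positive weights, of the $N$-th roots of unity for some $N$. It is therefore an eigenvalue of a circulant policy. By universality, Lemma~\ref{lem-obs}(a) and continuity of roots, $\sd(s,\gamma)\ne0$ for $s\in\CC_+$ and $|1-\gamma|\le1$. Thus $G(z,W)$ is analytic in $|z|>1$. The determinant of $I+\widehat HG$ tends to one at infinity. By Hurwitz's theorem, it retains a zero in $|z|>1$ when $\widehat H$ is replaced by $\widehat H+\epsilon I$, for some $0<\epsilon<h_0-1/t$.

Let $\kappa\ge h_1/\epsilon$. If $\mu\delta\ge h_1$, then $H=\delta I$ causes divergence by \eqref{h1}. If $h_0\le\mu\delta<h_1$, then $H=(\widehat H+\epsilon I)/\mu$ lies between $\nu I$ and $\delta I$, and it causes divergence by \eqref{T} and \eqref{sens}. Finally, if $\mu\delta<h_0$, take $H=\nu I$ and $d=\one$. The number $h=\mu\nu<h_0/\kappa$ is small when $\kappa$ is large. By \eqref{E1}, the equation $1+hg(s,0)=0$ has a root $s=-\alpha h+O(h^2)$ if $m=1$, or $s=\pm\jj\sqrt{\alpha h}+O(h)$ if $m=2$. In either case \eqref{T} has a pole $z\ne1$ with $|z|\ge1-O(h)$.
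\end{proof}

\section{Necessity of Balanced Policies}\label{sec-cover}

Condition \eqref{cusp} permits some imbalance, but it is a global condition on the network. We now show that no imbalance at all can be permitted on the basis of local information.

\begin{definition}[\sc Covers]
Take finitely many copies of each agent of $A$, the same number for every agent, and keep their self-weights. For each linked pair $k\ne\ell$, join the copies of $k$ to the copies of $\ell$ by a perfect matching whose links carry the weights $a_{\ell k}$ and $a_{k\ell}$. If the resulting matrix is irreducible, it is called a \emph{cover} of $A$.
\end{definition}

A cover is again a policy. Anonymous agents that explore the weights around them obtain the same observations in $A$ and in any of its covers \cite{angluin}.

\begin{theorem}[\sc Local balance is necessary and sufficient]\label{thm-cover}
Let $A$ be any policy. There exist a strategy of the form \eqref{lti} and a single step-size that is admissible on all covers of $A$ if and only if $A$ is locally balanced. The necessity holds even if convergence is required only for scalar quadratic costs $f_k$ with a common curvature in $(0,\delta]$.
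\end{theorem}

\begin{proof}
If $A$ is balanced, then so is every cover, with the Perron entry $p_k$ shared equally among the copies of $k$. Theorem~\ref{thm-up} applies with $\chi=0$.

Conversely, suppose that $\mu$ is admissible on all covers, and that some pair $k\ne\ell$ has
\[
\varphi\define p_kW_{k\ell}-p_\ell W_{\ell k}\ne0 .
\]
We use only parts (a) and (b) of Lemma~\ref{lem-obs}, whose proofs involve scalar costs with a common curvature.

\emph{Step 1: cyclic covers.} Index the copies by the integers modulo $n_c$. Join copy $t$ of $k$ to copy $t+1$ of $\ell$, and let all other links join copies with equal indices. The numbers $p_{k'}W_{k'\ell'}$ form a circulation, which is a nonnegative combination of simple directed cycles. Since $\varphi\ne0$, one of these cycles crosses the link $\{k,\ell\}$ a net number of times equal to $\pm1$. Following that cycle shifts the copy index by one. The construction is therefore irreducible for every $n_c$.

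Let $W(u)$ be obtained from $W$ by multiplying $W_{k\ell}$ by $u$ and $W_{\ell k}$ by $u^{-1}$. The discrete Fourier transform shows that the spectrum of the cover is the union of the spectra of $W(u)$ over $u^{n_c}=1$. The eigenvalues of these covers are thus dense in the compact set
\[
\Sigma\define\bigcup_{|u|=1}\mathrm{spec}\,W(u)\subset\{|\lambda|\le1\}.
\]
The simple eigenvalue $1$ of $W(1)$ continues to an analytic branch $\lambda(u)$ with $\lambda'(1)=p\tran W'(1)\one=\varphi$. In particular, the covers have infinitely many distinct eigenvalues, and \eqref{E1} and \eqref{E2} hold.

\emph{Step 2: the set $\Sigma$ encloses a sector.} Suppose that $W(u)v=v$ with $|u|=1$ and $v\ne0$. Start from an entry of $v$ with maximal modulus and use the equality case of the triangle inequality. It follows that $|v_{k'}|$ is constant and that the phases agree along every arc, up to the inserted factors $u^{\pm1}$. The cycle from Step 1 then forces $u=1$. So $u=1$ is the only zero of $\det(I-W(u))$ on the unit circle. It is simple because $\varphi\ne0$.

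For $\lambda\notin\Sigma$, consider the winding number of $u\mapsto\det(\lambda I-W(u))$ on the unit circle. It is locally constant in $\lambda$, and it is zero on the unbounded component of $\CC\setminus\Sigma$. For $\lambda=1-\gamma$ near one, exactly one zero lies near the circle, namely
\[
u=1-\gamma/\varphi+O(\gamma^2).
\]
This zero lies on one side of the circle for small negative $\gamma$. It lies on the other side for $\gamma$ in the sector
\[
\Omega\define\{\gamma:\ 0<|\gamma|<r_0,\ |\arg\gamma|\le\pi/3\},
\]
if $r_0$ is small. The winding number is therefore $\pm1$ for $\gamma\in\Omega$. Hence $1-\gamma$ lies in a bounded component of $\CC\setminus\Sigma$.

\emph{Step 3: stability extends to the sector.} Write $G=\mathsf N/\mathsf D$ in lowest terms. Since $\mathsf D$ divides $\det(zI-\mathsf F(\lambda))$, it may be taken monic in $z$. Fix $h\in(0,\mu\delta]$. The polynomial $\mathsf D+h\mathsf N$ is also monic in $z$, because $G$ vanishes at $z=\infty$.

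There are only finitely many $\lambda$ at which $\mathsf N$ and $\mathsf D$ share a root. At every other eigenvalue of a cover, Lemma~\ref{lem-obs}(a) places all roots of $\mathsf D+h\mathsf N$ in $|z|\le1$. By continuity, the same holds on a compact set $\Sigma'$ obtained from $\Sigma$ by deleting at most finitely many isolated points. This deletion does not merge components of the complement.

The power sums of the roots are polynomials in $\lambda$, bounded in modulus on $\Sigma'$ by $\deg_z\mathsf D$. By the maximum principle, the same bound holds at $\lambda=1-\gamma$ for all $\gamma\in\Omega$. Bounded power sums force all roots into $|z|\le1$. Since $h$ was arbitrary,
\begin{equation}\label{sector}
\text{no $\gamma\in\Omega$ has a simple obstruction of depth at least $1/(\mu\delta)$.}
\end{equation}

\emph{Step 4: contradiction.} By \eqref{sector}, $g(\cdot,\gamma)$ has no pole in $\CC_+$ for $\gamma\in\Omega$, so \eqref{half} holds. A noninteger exponent would require $\re(\beta e^{-\jj\varrho\theta})=0$ for all $|\theta|\le\pi/3$, which is impossible. Thus Lemma~\ref{lem-scale} applies. In \eqref{c}, the number $\rho$ is real and $b+an\ge2$. We can therefore choose $\theta_\infty\in[0,\pi/3]$ with $\re c<0$. By (F1) and Lemma~\ref{lem-limit}(a), the points $\gamma=re^{-\jj\theta_\infty}$ have simple obstructions of depth $\gtrsim r^{-b}$. As $r\to0$, this contradicts \eqref{sector}.
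\end{proof}

\section{Concluding Remarks}

For linear time-invariant strategies with one gradient per iteration, local balance is exactly the condition under which one step-size can serve all covers of a policy. On normal transitive policies, the cost of violating it is the factor $1+\chi(A)$. Every universal strategy pays this factor, and detuned tracking pays no more, up to a constant.

The lower bounds do not cover nonlinear or time-varying strategies, or strategies that tune several coefficients, such as the number of exchanges, to the network. We also leave open the best step-size on an individual policy that is not normal or not transitive. For such policies, Theorem~\ref{thm-up} gives a guarantee that is optimal in the worst-case sense of Remark 4.

\appendices

\section{Proof of Lemma~\ref{lem-pass}}\label{app-pass}

Write $\chi=\chi(A)$ and $\zeta=z-1$, and normalize $\|u\|=1$. Let $\tau\in\{1/2,1/4\}$. By \eqref{contract}, the operator $\zeta+\tau L=z-(I-\tau L)$ is invertible on $\cX$. We first estimate $v=(\zeta+\tau L)^{-1}u$.

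From $(I-\tau L)v=zv-u$ and \eqref{contract}, we get $\tau\|v\|_S^2\le\eta\|v\|^2+2\|v\|$. Since $\eta\|v\|^2\le\|v\|_S^2/8$, it follows that
\begin{equation}\label{res1}
\tau\|v\|_S^2\le4\|v\|,\qquad \|v\|_S^2\le16\|v\|,\qquad \|v\|\le16/\sigma .
\end{equation}
Next, expand $1=\|\zeta v+\tau Lv\|^2$ and use \eqref{Kbound} and \eqref{res1}:
\begin{align*}
|\zeta|^2\|v\|^2+\tau^2\|Lv\|^2
&\le1+2\tau|\zeta|\,\|v\|_S^2+2\tau|\zeta|\sqrt\chi\,\|v\|_S\|Lv\|\\
&\le1+8|\zeta|\,\|v\|+16\chi|\zeta|^2\|v\|+\tau^2\|Lv\|^2 .
\end{align*}
Solving this quadratic inequality gives
\begin{equation}\label{res2}
|\zeta|\,\|v\|\le9+16\chi|\zeta| .
\end{equation}
Let $v_1$ and $v_2$ be the vectors $v$ for $\tau=1/2$ and $\tau=1/4$, so that $x=2v_1-v_2$.

\emph{High frequencies.} Suppose that $|\zeta|\ge1/(16(1+\chi))$. Then \eqref{res2} gives $\|v_1\|,\|v_2\|\le160(1+\chi)$. Hence $\|x\|\le480(1+\chi)$, and \eqref{res1} gives $\|x\|_S^2\le23040(1+\chi)$. Therefore
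\[
\re\langle x,u\rangle\ge\tfrac12\|x\|_S^2-12000(1+\chi).
\]

\emph{Low frequencies.} Suppose that $|\zeta|<1/(16(1+\chi))$. Then $|\zeta|\|v\|\le10$ and $\tau\|Lv\|\le11$. Put $y=(\zeta+L/2)^{-1}(\zeta+L/4)^{-1}u$. We have
\[
x=\zeta y,\qquad Ly=4(v_2-v_1),\qquad u=\zeta x+\tfrac34Lx+\tfrac18L^2y ,
\]
and consequently
\[
\|\zeta x\|\le30,\qquad \|Ly\|\le128/\sigma,\qquad \|L^2y\|\le264 .
\]
Since $L=L^*+2K$, we have $\langle x,L^2y\rangle=\bar\zeta\|Ly\|^2+2\langle x,KLy\rangle$. Thus
\begin{equation}\label{id}
\re\langle x,u\rangle=\tfrac34\|x\|_S^2+(\re\zeta)\big(\|x\|^2+\tfrac18\|Ly\|^2\big)+\tfrac14\re\langle x,KLy\rangle .
\end{equation}
On the given circle, $\re\zeta=-(|\zeta|^2+\eta)/2$. By \eqref{dirichlet}, the middle term of \eqref{id} equals
\[
-\tfrac12\|\zeta x\|^2-\tfrac1{16}\|Lx\|^2-\tfrac\eta2\|x\|^2-\tfrac\eta{16}\|Ly\|^2
\ \ge\ -450-\tfrac3{16}\|x\|_S^2-1024\,\frac{\eta}{\sigma^2}.
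\]
By \eqref{Kbound}, the last term of \eqref{id} is at least
\[
-66\sqrt\chi\,\|x\|_S\ \ge\ -\tfrac1{16}\|x\|_S^2-17424\,\chi .
\]
Adding these bounds proves \eqref{pass}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop} for Universal Strategies}\label{app-univ}

As noted in the proof of Corollary~\ref{cor-rate}, every point of the open unit disc is an eigenvalue of a circulant policy. By Lemma~\ref{lem-obs}(a), $g(\cdot,\gamma)$ therefore has no pole in $\CC_+$ whenever $|1-\gamma|<1$.

\emph{Step 1: the slow poles.} A leading term $\beta\gamma^\varrho$ and all its continuations must have nonpositive real part for all $|\arg\gamma|<\pi/2$. Together with \eqref{half}, this forces $\varrho=1$ and $\beta<0$.

Suppose that the next term is $\beta'\gamma^{\varrho'}$, with $\beta'\ne0$ and $1<\varrho'<2$. Let $\gamma\to0$ along $\re\gamma=r^2$, so that $\arg\gamma\to\pm\pi/2$. The first term contributes only $O(r^2)$ to the real part. Hence
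\[
\re\big(\beta'e^{2\pi\jj k\varrho'}e^{\pm\jj\varrho'\pi/2}\big)\le0\qquad\text{for every integer }k .
\]
This requires $\varrho'=3/2$, and it requires both numbers $\beta'e^{\pm3\pi\jj/4}$ to be purely imaginary, which is impossible. The slow poles are therefore
\begin{equation}\label{poles}
s_l=-\beta_l\gamma+O(r^2),\qquad \beta_l>0,\quad l=1,\ldots,n_0 ,
\end{equation}
where $n_0$ is the order of $\sd(s,0)$ at $s=0$.

\emph{Step 2: the limit function.} By \eqref{poles} and the Weierstrass preparation theorem, the lowest homogeneous part of $\sd$ is a nonzero multiple of $\prod_l(s+\beta_l\gamma)$. Let the lowest homogeneous part of $\sn$ have degree $n_0-b$. By \eqref{E1}, $\sn(s,0)$ has order $n_0-m$. Thus $b\ge m$, and this homogeneous part is divisible by $\gamma$ if $b>m$. By \eqref{E2}, it is always divisible by $s$.

Let $R(x)$ be the ratio of the two homogeneous parts at $(s,\gamma)=(x,1)$. Then \eqref{scale} holds with $a=1$, locally uniformly away from the points $-\beta_l$. The function $R$ is real and nonzero, its poles are negative real numbers, and $R(0)=0$. At infinity it is $O(x^{-b})$, and it is $O(x^{-b-1})$ if $b>m$.

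Suppose that the claim fails. Then \eqref{contra} holds along a sequence $\gamma=re^{-\jj\theta}$, and $r\to0$ by \eqref{chi-r}. We may assume that $\theta\to\theta_\infty\in[0,\pi/2]$. The case $\theta_\infty=0$ was excluded in Section~\ref{sec-law}. Lemma~\ref{lem-limit} applies to the remaining cases.

\emph{Step 3: the case $b\ge2$.} If $m=2$, Lemma~\ref{lem-limit}(b) gives $\Delta(\gamma)\gtrsim r^{-2}$. If $m=1$, then $F(y)=O(y^{-3})$ at infinity, and (F1) and Lemma~\ref{lem-limit}(a) give the same bound. By \eqref{chi-r}, this contradicts \eqref{contra}.

\emph{Step 4: the case $b=1$ and $0<\theta_\infty<\pi/2$.} If $n=1$ in \eqref{c}, then $c=\rho e^{2\jj\theta_\infty}$ is not real. So the excluded case of Lemma~\ref{lem-limit}(b) does not occur, and $\Delta(\gamma)\gtrsim1/r\asymp\chi(\gamma)$. This contradicts \eqref{contra}.

\emph{Step 5: the case $b=1$ and $\theta_\infty=\pi/2$.} If all poles of $R$ are simple, then its partial fraction expansion and the identity $R(0)=0$ show that some residue is negative. We may therefore choose a pole $x_0<0$, of order $n_1$, such that either $n_1\ge2$ or its residue is negative. Let $\rho_k\in\RR$ be the coefficient of $(x-x_0)^{-k}$ in the Laurent expansion of $R$, and put $s_0=\gamma x_0$.

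Fix a small $\epsilon>0$. On the circle $|s-s_0|=\epsilon r$ we have $g=\gamma^{-1}(R(s/\gamma)+O(r))$. By \eqref{poles}, all poles of $g$ inside this circle lie within $O(r^2)$ of $s_0$. In the annulus surrounding these poles, Cauchy's formula shows that the coefficient of $(s-s_0)^{-k}$ in $g$ is
\begin{equation}\label{laurent}
g_k=\gamma^{k-1}\big(\rho_k+O(r)\big),\qquad k\ge1 .
\end{equation}
It also shows that the regular part of $g$ is $O(1/r)$ on $|s-s_0|\le\epsilon r/2$.

In the present case $\re\gamma=o(r)$, and \eqref{contra} gives $\Delta(\gamma)\re\gamma\to0$. We can therefore choose radii $t$ such that
\begin{equation}\label{radius}
\re\gamma=o(t),\qquad t=o(r),\qquad t\,\Delta(\gamma)\to0 .
\end{equation}
Since $r^2<2\re\gamma$, we also have $r^2=o(t)$. Let $\Lambda$ be the maximum of $|g|$ on $|s-s_0|=t$. By \eqref{laurent},
\begin{equation}\label{Lambda}
\Lambda\ge|g_{n_1}|\,t^{-n_1}\gtrsim(r/t)^{n_1-1}/t .
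\end{equation}

Consider $g(s_0+ty,\gamma)/\Lambda$ as a function of $y$. Its regular part tends to zero. Its principal part is a rational function of degree at most $n_0$ that vanishes at infinity. The poles of this principal part tend to $y=0$, and its maximum modulus on $|y|=1$ tends to one. Its numerator therefore has bounded coefficients when the denominator is monic. Along a subsequence, locally uniformly for $y\ne0$,
\[
\frac{g(s_0+ty,\gamma)}\Lambda\to\Phi(y)=\sum_{k=1}^{n_0}\alpha_ky^{-k}\not\equiv0,
\qquad \alpha_k=\lim\frac{g_k}{t^k\Lambda}.
\]

We claim that $\Phi$ takes a negative real value in $\CC_+$. If $\alpha_k\ne0$ for some $k\ge3$, this follows from (F1). Otherwise $\Phi=\alpha_1/y+\alpha_2/y^2$. By \eqref{laurent} and \eqref{Lambda}, $\alpha_k=0$ for $k<n_1$, so $n_1\le2$.
\begin{itemize}
\item If $n_1=2$, then $\alpha_1=0$. The coefficient $\alpha_2$ is nonzero and purely imaginary, because $\gamma/r\to-\jj$.
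\item If $n_1=1$, then $\rho_2=0$ and $g_2/t^2=O(r^2/t^2)=o(1/t)$. Hence $\alpha_2=0$, and $\alpha_1<0$ because $\rho_1<0$.
\end{itemize}
In both cases (F1) proves the claim.

Finally, $\re s_0=x_0\re\gamma=o(t)$. So for $y$ in a compact subset of $\CC_+$, the point $s_0+ty$ eventually lies in $\CC_+$. Hurwitz's theorem now gives simple obstructions of depth $\gtrsim\Lambda\gtrsim1/t$. This contradicts \eqref{radius}. \hfill$\blacksquare$

\end{document}
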